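# Minimax Rates for Multi-view Laplacian Learning with Weakly Dependent Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how labeled and unlabeled examples trade off in nonparametric two-view learning. The views lie in cubes of dimensions $d_1\le d_2$ and have densities bounded above and below. The regression function is a $C^s$ function of either view, for an integer $s\ge1$. Given a latent variable that accounts for $d_0$ dimensions, the views have maximal correlation at most $\rho$. For every $0<\rho<1$, the minimax squared error from $n$ examples, $l$ of them labeled, is
$$\max\Big\{l^{-\frac{2s}{2s+d_0}},\ \min\big\{l^{-\frac{2s}{2s+d_1}},\,n^{-\frac{2s}{d_*}}\big\}\Big\},\qquad d_*=\frac{d_1+sd_2}{s+1},$$
up to subpolynomial factors. A higher-order multi-view Laplacian attains this rate in polynomial time. For $s=1$, the square root of the rate is the minimax excess classification error in the same sense. For $s\ge2$, $d_0<d_1<d_2$ and $d_2\ge5$, we also show that exact conditional independence gives a polynomially faster rate when unlabeled data are the bottleneck. In that range, arbitrarily weak dependence changes the exponent.

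**Keywords:** graph Laplacian, minimax rate, multi-view learning, semi-supervised learning, weak dependence

## 1 Introduction

Multi-view semi-supervised learning rests on two ideas: a good predictor varies smoothly within each view [3], and good predictors from different views agree [2]. Sun's multi-view Laplacian support vector machine (MvLapSVM) [1] combines them. Following the analysis of co-regularization in [4,5], Sun computed the empirical Rademacher complexity of the resulting function class. That formula measures how much a given unlabeled sample shrinks the class. It does not say how many unlabeled examples are needed to save a given number of labels, or whether another method could use fewer.

Much is known about why two views help. The conditional independence assumption of co-training [2] was relaxed to expansion in [6]. Canonical correlation analysis reduces the dimension of linear regression [7], and related guarantees hold for self-supervised representations [8,9,10]. On manifolds, alternating diffusion recovers a common variable [11]. Wang [12] showed that data augmentation can replace the manifold dimension by a smaller one in the rate of a downstream classifier. Gui et al. [13] showed that the population contrastive loss adapts to the shared dimension. To our knowledge, these works do not give matching nonparametric bounds in both sample sizes.

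This paper gives such bounds, for the model in Definition 1. With enough unlabeled data, the labels pay only for the shared dimension $d_0$. The unlabeled data pay for a weighted average of the two view dimensions,
$$d_*=\frac{d_1+sd_2}{s+1}.$$
When $d_1<d_2$, the second view is therefore useful long before it has been sampled at the resolution of the predictor.

The lower bound holds even if the densities are arbitrarily close to uniform and the conditional correlation is arbitrarily small. However, for $s\ge2$, $d_0<d_1<d_2$ and $d_2\ge5$, it fails when that correlation is zero. Relaxing conditional independence thus has a polynomial statistical cost.

Our method keeps the two regularization principles of MvLapSVM, but uses a spectral cut-off and the squared loss. We do not claim that the original hinge-loss program attains the rate.

Several ingredients come from earlier work. Regression on Laplacian eigenvectors is from [17]. Differences over close pairs, corrected by interpolation at a coarser scale, were introduced for variance estimation by Aronow and Lopatto [14] and by Dobriban et al. [15]. We turn these differences into a Laplacian and control its spectrum. Our lower bound shares three devices with [14]: moment matching through cardinal polynomials, absorption of signed corrections into a common prior, and reweighting by total mass. Here they must hide an entire function under a noiseless constraint between the views. For $s=1$, the mean $(d_1+d_2)/2$ corresponds to the geometric-mean threshold of the bipartite stochastic block model [16].

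Section 2 presents the model and the method. Section 3 proves the upper and lower bounds. Section 4 makes the comparison with conditionally independent views, and Section 5 concludes.

## 2 A Higher-order Multi-view Laplacian

### 2.1 The Two-view Model

Fix integers $s\ge1$ and $1\le d_0\le d_1\le d_2$, and reals $A>1$ and $0\le\rho<1$. An input is $X=(X^1,X^2)$ with $X^j\in[0,1]^{d_j}$. Its label is $Y\in\{\pm1\}$, and $\eta(X)=\mathbb E[Y\mid X]$. We observe $l\ge2$ labeled and $u\ge0$ unlabeled independent examples, and put $n=l+u$.

**Definition 1.** The class $\mathcal P_\rho$ consists of the distributions with the following properties.

- **(A1)** Each $X^j$ has a density with values in $[1/A,A]$.
- **(A2)** Almost surely $\eta(X)=\eta_1(X^1)=\eta_2(X^2)$, where each $\eta_j\in C^s$ has all partial derivatives of orders $0,\dots,s$ bounded by $1$.
- **(A3)** There is a latent variable $Z$ such that, almost surely,
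$$\mathbb P(X^j\in Q\mid Z)\le A\,t^{d_j-d_0}$$
for $j=1,2$ and all axis-parallel cubes $Q$ of side $t\le1$. Given $Z$, the maximal correlation of $X^1$ and $X^2$ is at most $\rho$.

The squared maximal correlation is $\sup_f \operatorname{Var}(\mathbb E[f(X^1)\mid X^2])/\operatorname{Var}f(X^1)$. So $\rho=0$ is conditional independence, and $\rho<1$ is a spectral form of expansion. The first part of (A3) says that view $j$ keeps $d_j-d_0$ dimensions of randomness once $Z$ is known. The learner knows neither $Z$ nor the densities.

Throughout, $c$ and $C$ are positive constants that depend only on the model parameters, and on $\tau$ where it appears. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2 Manifold Regularization

We impose smoothness in view 1 as a constraint. Divide $[0,1]^{d_1}$ into cubes of side $h$. Let $V$ be the space of functions that are polynomials of degree less than $s$ on each cube, with the Lebesgue $L^2$ norm $\|\cdot\|$. By (A1), this norm is equivalent to that of $L^2(X^1)$.

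Choose an orthonormal basis $\Phi=(\Phi_1,\dots,\Phi_N)$ cube by cube, and identify $V$ with $\mathbb R^N$. Then
$$N\asymp h^{-d_1},\qquad |\Phi(x)|^2\le Ch^{-d_1}.\tag{1}$$
By Taylor's theorem, some $f^*\in V$ satisfies $\sup|f^*-\eta_1|\le Ch^s$.

### 2.3 Multi-view Regularization

We next penalize functions of view 1 that do not look smooth in view 2.

Set aside $\lceil l/2\rceil$ labeled examples. From the other inputs, take two disjoint samples whose sizes are independent Poisson variables of mean $n/8$. The inputs run out with probability at most $Ce^{-cn}$, in which case we predict $0$. This is negligible in all our bounds, so we treat the samples as independent Poisson processes.

Divide $[0,1]^{d_2}$ into cubes $B$ of side $r=1/\lceil n^{1/d_2}\rceil$. Divide each $B$ into subcubes $D$ of side $\lambda r$, where $1/\lambda$ is an integer.

In the unit cube, fix disjoint small boxes $U_k$ around a unisolvent set for polynomials of degree less than $s$. By continuity, we can take them so small that any choice of one point per box has Lagrange polynomials with uniformly bounded coefficients. Rescale these boxes into every $B$.

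Call $B$ *active* if both of the following hold in view 2:

- Each of its boxes contains exactly one point $X_{(k)}$ of the first sample. We call these points anchors.
- The second sample has exactly two points $X,\tilde X$ in $B$, and they lie in the same subcube.

Let $\Lambda_k$ be the Lagrange polynomials of the anchors in view 2. For a function $f$ of the input, define
$$T_Bf=f(X)-f(\tilde X)-\sum_k\big[\Lambda_k(X^2)-\Lambda_k(\tilde X^2)\big]f(X_{(k)}).\tag{2}$$
This is the corrected difference of [14]. The coefficients in brackets are $O(\lambda)$. Our regularizer is
$$\hat L(f)=\frac1w\sum_{B\text{ active}}(T_Bf)^2,\qquad w=(\lambda/r)^{d_2}.\tag{3}$$
For $s=1$ the correction vanishes, and $\hat L$ is an ordinary graph Laplacian, built in view 2 and applied to functions of view 1.

### 2.4 Optimization

Regard $\hat L$ as a positive semidefinite matrix on $V$. Let $W$ be the span of the eigenvectors for its $J$ smallest eigenvalues. Using the reserved labels and a basis of $W$ as features, compute the Forster–Warmuth modification of least squares [19]. Call the result $\hat\eta$, and classify by its sign. With the parameters chosen below, $N=O(n)$, so all steps take polynomial time.

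## 3 Theoretical Analysis

Let
$$R_\rho(l,n)=\inf_{\hat\eta}\sup_{\mathcal P_\rho}\mathbb E\big(\hat\eta(X)-\eta(X)\big)^2,$$
where $X$ is a fresh input. The infimum covers all learners, including those that use both views at test time. Define $R^{01}_\rho(l,n)$ in the same way for the excess classification error. Put
$$\Psi=\max\Big\{l^{-\frac{2s}{2s+d_0}},\ \min\big\{l^{-\frac{2s}{2s+d_1}},\,n^{-\frac{2s}{d_*}}\big\}\Big\}.$$

**Theorem 1.** *Let $A>1$, $0<\rho<1$ and $\tau>0$. For all $n\ge l\ge2$,*
$$c\,\Psi^{1+\tau}\le R_\rho(l,n)\le C\,\Psi\,\log^{2s/d_*}(e/\Psi).$$
*If $s=1$, the same bounds hold for $R^{01}_\rho(l,n)^2$.*

Table 1 lists the three regimes. The proof occupies the rest of this section.

**Table 1.** Minimax squared error for $n\asymp l^\gamma$ with $\gamma\ge1$. The example has $s=2$ and $(d_0,d_1,d_2)=(1,4,16)$, so $d_*=12$.

| Range | Rate | Example |
|---|---|---|
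| $\gamma\le d_*/(2s+d_1)$ | $l^{-2s/(2s+d_1)}$ | $l^{-1/2}$ for $\gamma\le3/2$ |
| in between | $n^{-2s/d_*}$ | $n^{-1/3}$ |
| $\gamma\ge d_*/(2s+d_0)$ | $l^{-2s/(2s+d_0)}$ | $l^{-4/5}$ for $\gamma\ge12/5$ |

### 3.1 Background Theory

We use three known results.

**Lemma 1 ([18]).** *Let $S_i$ be independent symmetric $N\times N$ random matrices with $\|S_i\|\le R$.*

*(a) If $S_i\succeq0$ and $\sum\mathbb ES_i\succeq\mu I$, then $\sum S_i\succeq\mu I/2$ except with probability $Ne^{-\mu/(8R)}$.*

*(b) If $\|\sum\mathbb ES_i^2\|\le v$, then $\|\sum(S_i-\mathbb ES_i)\|\le t$ except with probability $2N\exp(-t^2/(2v+2Rt))$.*

**Lemma 2 ([19]; see also [20]).** *Suppose $|Y|\le1$. Given $J$ fixed features and $k$ independent examples, the expected squared loss of the Forster–Warmuth predictor exceeds that of the best linear combination of the features by at most $CJ/k$, with $C$ absolute.*

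**Lemma 3 ([21, Chapter 2]).** *If two equally likely hypotheses have Kullback–Leibler divergence at most $\kappa$, every test between them errs with probability at least $e^{-\kappa}/4$.*

### 3.2 The Generalization Error

The upper bound tolerates disagreement between the views.

**Theorem 2.** *Assume (A1) and (A3) with $0\le\rho<1$. Assume (A2) with the equalities relaxed to $\mathbb E(\eta(X)-\eta_j(X^j))^2\le\nu^2$ for $j=1,2$. There are constants $C_0,C_1$ such that, if $h^{-d_*}\le n/(C_1\log n)$, the method with*
$$J=\min\{N,\lceil C_0h^{-d_0}\rceil\},\qquad \frac1\lambda=\Big\lfloor\Big(\frac{nh^{d_1}}{C_1\log n}\Big)^{1/d_2}\Big\rfloor$$
*satisfies*
$$\mathbb E(\hat\eta(X)-\eta(X))^2\le C\big(h^{2s}+h^{-d_0}/l+\nu^2\big).$$

*Proof.* Since $d_*\ge d_1$, we have $\lambda\le1$ and $w\ge C_1h^{-d_1}\log n$.

*Step 1: the sampled points.* For $D\subset B$, let $w\pi_D$ be the probability that $B$ is active with its pair in $D$. Since $nr^{d_2}\asymp1$, the Poisson formula and (A1) give $w\pi_D\asymp\lambda^{2d_2}$. Hence
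$$\pi_D\asymp\mathbb P(X^2\in D).\tag{4}$$
Given this event, the points in (2) are independent, and each has the law of an input conditioned on its subcube or box. It follows that, for every $g\ge0$,
$$\mathbb E\,\frac1w\sum_{B\text{ active}}\Big[g(X)+g(\tilde X)+\sum_kg(X_{(k)})\Big]\le C\,\mathbb Eg(X).\tag{5}$$
Different cubes $B$ contribute independently.

*Step 2: the target has small energy.* Let $R_B$ be $\eta_2$ minus its interpolant at the anchors. Subtracting a Taylor polynomial of degree $s-1$ from $\eta_2$ does not change $R_B$. So its derivatives of order $j\le s$ are $O(r^{s-j})$ on $B$, and
$$|T_B\eta_2|=|R_B(X^2)-R_B(\tilde X^2)|\le C\lambda r^s.\tag{6}$$
By the choice of $\lambda$ and the definition of $d_*$,
$$(\lambda r^s)^{d_2}\le Ch^{-d_1}n^{-(s+1)}\log n\le Ch^{(s+1)d_*-d_1}=Ch^{sd_2}.$$
Applying (5) to $(f^*(X^1)-\eta_2(X^2))^2$ now yields
$$\mathbb E\hat L(f^*)\le C(h^{2s}+\nu^2).\tag{7}$$

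*Step 3: few functions have small energy.* Let $f\in V$. Given all view-2 coordinates, the terms of (2) are independent, and the first has coefficient $1$. So the conditional mean of $(T_Bf)^2$ is at least $\operatorname{Var}(f(X^1)\mid X^2)$. By (4) and (A3),
$$\mathbb E\hat L(f)\ge c\,\mathbb E\operatorname{Var}(f\mid X^2)\ge c\,\mathbb E\operatorname{Var}(f\mid X^2,Z)\ge c(1-\rho^2)\big(\|f\|^2/A-\mathbb E(\mathbb E[f\mid Z])^2\big).$$
The subtracted quadratic form has trace
$$\sum_k\mathbb E\big(\mathbb E[\Phi_k\mid Z]\big)^2\le Ch^{-d_1}\sum_Q\mathbb E\,\mathbb P(X^1\in Q\mid Z)^2\le Ch^{-d_0},\tag{8}$$
where $Q$ runs over the cubes of side $h$. Thus at most $C_0h^{-d_0}$ of its eigenvalues exceed $1/(2A)$. Consequently $\mathbb E\hat L\succeq cI$ on a fixed subspace of codimension at most $J$.

By (1), each summand of $\hat L$ has norm at most $Ch^{-d_1}/w$. Apply Lemma 1(a) on that subspace, and then the min–max principle. For large $C_1$, except with probability $Cn^{-2s}$,
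$$\hat L(f)\ge c\|f\|^2\quad\text{for all }f\perp W.\tag{9}$$
On this event, $\operatorname{dist}(f^*,W)^2\le C\hat L(f^*)$. Off it, the distance is at most $\|f^*\|\le C$. Since $h\ge1/n$, inequality (7) gives $\mathbb E\operatorname{dist}(f^*,W)^2\le C(h^{2s}+\nu^2)$. Lemma 2, applied conditionally on $W$, finishes the proof. ∎

Taking $h\asymp\max\{l^{-1/(2s+d_0)},(\log n/n)^{1/d_*}\}$ gives
$$R_\rho\le C\big(l^{-2s/(2s+d_0)}+(\log n/n)^{2s/d_*}\big),$$
the bound being trivial for bounded $n$. Taking instead $W=V$ and $h\asymp l^{-1/(2s+d_1)}$ gives $R_\rho\le Cl^{-2s/(2s+d_1)}$. The better of the two proves the upper bound of Theorem 1. The plug-in inequality $R^{01}_\rho\le R_\rho^{1/2}$ covers classification.

### 3.3 Priors with Matched Moments

The lower bound hides a change in $\eta_1$ by shifting a random polynomial in view 2. The required shift depends on where the sample points fall, but a prior must be chosen before sampling. The next lemma shows that a random perturbation of the density can imitate such a shift exactly.

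Let $\mathcal Z$ be a cube. For a function $F$ on $\mathcal Z^k$, let $\|F\|_\otimes$ be the infimum of $\sum_j|c_j|$ over countable representations
$$F(z_1,\dots,z_k)=\sum_jc_j\prod_{i=1}^kg_{ji}(z_i),$$
where the $g_{ji}$ are Borel functions into $[-1,1]$. This norm is submultiplicative and dominates the supremum norm. On $\mathbb R^M$, define the probability density $q(b)=\prod_e(\pi\cosh b_e)^{-1}$.

**Lemma 4.** *For integers $K,M\ge1$ and $0<\sigma<1$, there is $\varepsilon_0>0$ with the following property. Let $\Delta_k:\mathcal Z^k\to\mathbb R^M$, $1\le k\le K$, be symmetric functions whose coordinates have $\otimes$-norm below $\varepsilon_0$. Then for each $\alpha=\pm1$ there is a random pair $(b,p)$, with $b\sim q$ and $p:\mathcal Z\to[1-\sigma,1]$, such that*
$$\mathbb E_\alpha\Big[\prod_{i=1}^kp(z_i)\,\Big|\,b\Big]=\kappa_k(z)\,\frac{q(b-\alpha\Delta_k(z))}{q(b)},\qquad 1\le k\le K.\tag{10}$$
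*The functions $\kappa_k$ depend on neither $\alpha$ nor $b$.*

*Proof.* Consider countably supported signed measures $\nu$ on the Borel functions $g:\mathcal Z\to[-1,1]$, with the total variation norm. Define convolution by $\delta_g*\delta_{g'}=\delta_{gg'}$. The moments $[\nu]_k=\sum_g\nu(g)g^{\otimes k}$ multiply under convolution, and $[\nu]_0$ is the total mass. Put $\Delta_0=0$.

*Representing the shift.* Let $\omega_1,\dots,\omega_k$ be independent uniform signs. The symmetrization of $g_1\otimes\dots\otimes g_k$ equals
$$\frac{k^k}{k!}\,\mathbb E\Big[\omega_1\cdots\omega_k\Big(\frac1k\sum_i\omega_ig_i\Big)^{\otimes k}\Big].$$
By inverting a Vandermonde matrix, a fixed linear combination of $\delta_{jg/K}$, $0\le j\le K$, has $k$th moment $g^{\otimes k}$ and all other moments of order at most $K$ equal to zero. Hence there are $\nu_1,\dots,\nu_M$ of norm at most $C\varepsilon_0$ such that $[\nu_e]_k$ is the $e$th coordinate of $\Delta_k$ for all $0\le k\le K$.

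*Representing the ratio.* For real $x$ and complex $|v|\le1$, we have $|\cosh x/\cosh(x-v)|\le e/\cos1<6$. By Cauchy's estimate,
$$\frac{q(b-v)}{q(b)}=1+\sum_{j\ne0}c_j(b)v^j,\qquad |c_j(b)|\le6^M,$$
for $|v|_\infty<1$, where $j$ runs over multi-indices. Write $\nu^{*j}=\nu_1^{*j_1}*\dots*\nu_M^{*j_M}$, define $|\nu|^{*j}$ likewise, and set
$$\nu_{\alpha,b}=\sum_{j\ne0}\alpha^{|j|}c_j(b)\,\nu^{*j},\qquad \bar\nu=6^M\sum_{j\ne0}|\nu|^{*j}.$$
Then $1+[\nu_{\alpha,b}]_k$ is the ratio in (10). Also $|\nu_{\alpha,b}|\le\bar\nu$, and $\|\bar\nu\|\le C\varepsilon_0$ for small $\varepsilon_0$.

*Restoring positivity.* For $k\le K$, the tensor $(1+t(g-1))^{\otimes k}$ is a polynomial of degree at most $K$ in $t$. Choose $K+1$ distinct nodes $t_j\in[0,\sigma/2]$, and let $e_j$ be the weights that extrapolate such polynomials to $t=1$. The linear map
$$\mathcal E\delta_g=\sum_je_j\,\delta_{1+t_j(g-1)}$$
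preserves moments up to order $K$. Its outputs are supported on functions into $[1-\sigma,1]$. Let $|\mathcal E|$ be the same map with weights $|e_j|$.

For small $\varepsilon_0$, the positive operator $\mathcal U\pi=|\mathcal E|(\pi*\bar\nu)$ has norm at most $1/2$. Therefore $\pi_0=\sum_{j\ge0}\mathcal U^j\delta_1$ converges, and $\pi_0\ge\mathcal U\pi_0$. It follows that
$$\pi_{\alpha,b}=\pi_0+\mathcal E(\pi_0*\nu_{\alpha,b})\ge\pi_0-\mathcal U\pi_0\ge0.$$
This measure has moments $[\pi_0]_k(1+[\nu_{\alpha,b}]_k)$ for $k\le K$. In particular, its mass is $[\pi_0]_0$. Given $b$, draw $p$ from $\pi_{\alpha,b}/[\pi_0]_0$. Then (10) holds with $\kappa_k=[\pi_0]_k/[\pi_0]_0$. ∎

We also need Lagrange polynomials of small $\otimes$-norm. For $0<\lambda\le1$, call $(y_1,\dots,y_k)\in([0,1]^d)^k$ *good* if $k\le K$ and
$$\prod_{j\ne i}|y_i-y_j|>\lambda/2\quad\text{for every }i.$$
Configurations with at most one point are good.

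**Lemma 5 (compare [14, Appendix A]).** *For $k\le K$ there are polynomials $P_1,\dots,P_k$ of degree less than $K$, depending smoothly and permutation-equivariantly on $(y_1,\dots,y_k)$, such that $P_i(y_j)=\mathbf 1\{i=j\}$ on good configurations. Their coefficients have $\otimes$-norm at most $C\lambda^{-1}\log^K(2/\lambda)$, with $C=C(K,d)$.*

*Proof.* Take a smooth function $\beta$ that equals $1$ on $|v|\le\sqrt d$ and $0$ on $|v|\ge2\sqrt d$. The vector field $\psi(v)=(\beta(v)-\beta(2v))v/|v|^2$ is smooth and compactly supported. For $0<|v|\le\sqrt d$, it satisfies $\sum_{e\ge0}2^e\psi(2^ev)=v/|v|^2$. Define
$$P_i(y)=\sum_{(e_j)}\ \prod_{j\ne i}2^{e_j}\big\langle y-y_j,\ \psi(2^{e_j}(y_i-y_j))\big\rangle,$$
where the sum is over integers $e_j\ge0$ with $\prod_j2^{e_j}\le2(2\sqrt d)^K/\lambda$.

A nonzero term has $2^{e_j}\le2\sqrt d/|y_i-y_j|$ for all $j$. So on a good configuration the restriction omits nothing, and
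$$P_i(y)=\prod_{j\ne i}\frac{\langle y-y_j,\,y_i-y_j\rangle}{|y_i-y_j|^2},$$
which has the required values.

On $[-1,1]^d$, expand $\psi(2^ev)$ in a Fourier series of period $8\sqrt d$. The coefficient at frequency $\xi\in\mathbb Z^d$ is $O(2^{-ed}(1+2^{-e}|\xi|)^{-d-1})$, and these bounds are summable uniformly in $e$. Hence the coordinates of $\psi(2^e(y_i-y_j))$ have bounded $\otimes$-norm. The sum defining $P_i$ has $O(\log^K(2/\lambda))$ terms, each with coefficients of norm $O(1/\lambda)$. ∎

### 3.4 The Minimax Lower Bound

**Theorem 3.** *Let $d_1\ge2$, $0<\rho<1$, $0<\tau<1$ and $K=\lceil d_2/\tau\rceil$. Let $h$ be a sufficiently small power of $2$, and put $\Gamma=\log(1/h)$. If $n\le h^{-d_*+\tau}$ and $l\le h^{-(2s+d_1)}$, then*
$$R_\rho(l,n)\ge c\,h^{2s}\Gamma^{-2K-8}.$$
*If also $s=1$, then $R^{01}_\rho(l,n)\ge c\,h\,\Gamma^{-2K-8}$.*

*Proof.* We place a hidden sign in each view-1 cube of side $h$, and show that the data say little about a typical sign.

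*Step 1: scales.* If $s=1$, put $r=h$ and $m=1$. If $s\ge2$, let $r$ be the largest power of $2$ not exceeding $h^{d_*/d_2}$, and put $m=1/r$. Set
$$\lambda=(h/r)^s,\qquad\theta=\lambda\Gamma^{-K-4},\qquad\varepsilon=r^s\theta=h^s\Gamma^{-K-4}.$$
In both cases $h\le r$. Using $(s+1)d_*=d_1+sd_2$, we also have
$$r^{-d_2}h^{d_1}\ge1,\qquad nr^{d_2}\le h^\tau,\qquad n^2r^{d_2}h^{d_1}\lambda^{d_2}\le Ch^{2\tau}.\tag{11}$$

Divide view 1 into cubes $Q$ of side $h$, and view 2 into cubes $B$ of side $r$. The *class* of a cube is its index along the first axis, counted from $0$, modulo $m$. Give each $B$ a partner $Q(B)$ of the same class, so that every $Q$ is the partner of exactly $r^{-d_2}h^{d_1}$ cubes.

Rescaled coordinates inside cubes are written $x=(t,v)\in(0,1)\times(0,1)^{d_1-1}$ in view 1 and $y=(y^{(1)},y')\in(0,1)\times(0,1)^{d_2-1}$ in view 2.

*Step 2: regression functions.* Fix a small constant $\sigma<1/10$, and put
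$$S=(\tfrac14,\tfrac34)\times(0,\sigma)^{d_1-1},\qquad O=(2\sigma,1-2\sigma)^{d_2}.$$
Choose smooth functions $\varphi$ and $\chi$ with values in $[0,1]$. The function $\varphi$ has compact support in $S$ and equals $1$ on an open box meeting $\{t=1/2\}$. The function $\chi$ has support in $(\sigma,1-\sigma)^{d_2}$ and equals $1$ on $O$.

The parameters are a sign $a_Q$ for each $Q$, and a polynomial $b_B$ of degree less than $K$ for each $B$. We identify polynomials with their coefficient vectors in $\mathbb R^M$. On a cube with first index $j$, define
$$\zeta_1=j+t+\theta a_Q\varphi(x),\qquad \zeta_2=j+y^{(1)}+\Gamma^{-3}\chi(y)b_B(y).$$
These are smooth functions on the whole of each view. For $i=1,2$, put
$$\eta_i=F(\zeta_i),\qquad F(\zeta)=c_0\,mr^s\sin(2\pi\zeta/m).$$

Call the parameters *valid* if $|b_B|\le\Gamma^2$ for all $B$. We check the smoothness in (A2) for valid parameters. Let $1\le k\le s$, and note that $|F^{(k)}|\le Cc_0r^sm^{1-k}$.

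Derivatives of $\zeta_2$ of order $k$ are $O(r^{-k})$, so those of $\eta_2$ are $O(c_0r^{s-k})$. For $\zeta_1$, first derivatives are $O(1/h)$, and those of order $k\ge2$ are $O(\theta h^{-k})$. By the chain rule, derivatives of $\eta_1$ of order $k$ are at most
$$Cc_0\big(r^sm^{1-k}h^{-k}+r^s\theta h^{-k}\big).$$
The second term in parentheses is at most $1$. The first equals $1$ if $s=1$. If $s\ge2$, it is at most $r^{2s-1}h^{-s}\le1$, because $(2s-1)d_*/d_2\ge(2s-1)s/(s+1)\ge s$. So a small $c_0$ gives the required bounds, and also $|\eta_i|\le1/2$.

*Step 3: the input distribution.* Give each $B$ a further parameter $p_B:[0,1]\times[0,1]^{d_2}\to[1-\sigma,1]$. On the open set $\Omega=\{x\notin\bar S\}\cup(S\times O)$, define
$$H^\alpha(x,y,b)=t+\alpha\theta\varphi(x)-y^{(1)}-\Gamma^{-3}\chi(y)b(y),$$
$$\mu_B(dx,dy)=p_B(\varphi(x),y)\,\delta\big(H^{a_{Q(B)}}(x,y,b_B)\big)\,dx\,dy.$$
Here $\delta(H)\,dx\,dy$ is the limit of $(2\epsilon)^{-1}\mathbf 1\{|H|<\epsilon\}\,dx\,dy$ as $\epsilon\to0$, tested on continuous functions of compact support. It exists because $\partial_tH=1+O(\theta)$.

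Let $|\mu|$ be the total mass of all the $\mu_B$. Draw $(B,x,y)$ from these measures, normalized by $|\mu|$. Let $X^2$ be the point of $B$ with coordinates $y$. Let $X^1$ have coordinates $x$ in the following cube:

- the partner $Q(B)$, if $x\in S$;
- a uniformly random cube of the class of $B$, otherwise.

Draw $Y$ with mean $\eta_1(X^1)$. By construction $\zeta_1(X^1)\equiv\zeta_2(X^2)\pmod m$, so $\eta_1(X^1)=\eta_2(X^2)$. Let $Z$ be this common value modulo $m$.

For all parameters, valid or not, the $y$-marginal of $\mu_B$ has density at most $2$. The region $y^{(1)}<\sigma$ gives $\mu_B$ mass at least $c$. Hence
$$|\mu|\asymp r^{-d_2},\quad\text{and }X^2\text{ has density at most }C.\tag{12}$$

Now let the parameters be valid. Parametrize $\{H=0\}$ by $(z,v,y')$, where $z$ is the fractional part of $Z$. The maps $t\mapsto z$ and $y^{(1)}\mapsto z$ are bijections of $(0,1)$ with derivatives $1+o(1)$ as $h\to0$. So $\mu_B$ has density $(1+o(1))p_B\mathbf 1_\Omega$ in these coordinates.

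If $x\in S$, then $y^{(1)}\in(2\sigma,1-2\sigma)$. Thus, up to a null set, $\Omega$ excludes only points with both $v\in(0,\sigma)^{d_1-1}$ and $y'\notin(2\sigma,1-2\sigma)^{d_2-1}$. The marginals of $\mu_B$ in $(z,v)$ and in $(z,y')$ therefore have densities $1+O(\sigma)$.

Both rules for choosing the view-1 cube distribute the cubes $B$ evenly over a class. It follows that each $X^j$ has density $1+O(\sigma)$. Given $Z$, its last $d_j-1$ coordinates also have density $1+O(\sigma)$. Since $d_0\ge1$, a small $\sigma$ gives (A1) and the first part of (A3).

For the correlation bound, condition throughout on $Z$. Given $X^2$, the event $x\in S$ has probability at most $2\sigma$. On its complement $\varphi=0$, so $X^1$ has a uniform law $\pi$ that does not depend on $X^2$. Any $f$ can be shifted by a constant so that $\int f\,d\pi=0$. Cauchy–Schwarz then gives
$$(\mathbb Ef)^2\le\mathbb E\big(\mathbb E[f\mid X^2]\big)^2\le2\sigma\,\mathbb Ef^2.$$
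The squared maximal correlation is thus at most $2\sigma/(1-2\sigma)$, which is below $\rho^2$ for small $\sigma$. Every valid choice of parameters therefore gives a member of $\mathcal P_\rho$.

*Step 4: the prior.* For points $z_i=(\varphi_i,y_i)\in[0,1]\times[0,1]^{d_2}$, use Lemma 5 to define
$$\Delta_k(z)=\theta\Gamma^3\sum_{i=1}^k\varphi_iP_i\in\mathbb R^M.$$
This function is symmetric, and its coordinates have $\otimes$-norm at most $C\theta\Gamma^{K+3}/\lambda=C/\Gamma$. So Lemma 4 applies for small $h$.

Draw independent uniform signs $a_Q$. Given these, draw the pairs $(b_B,p_B)$ independently from Lemma 4, with $\alpha=a_{Q(B)}$. By (10), for $k\le K$, the measure $M_k^\alpha=\mathbb E_\alpha\,\mu_B^{\otimes k}$ is the marginal on $\Omega^k$ of
$$\kappa_k(z)\,q(b-\alpha\Delta_k(z))\prod_{i=1}^k\delta\big(H^\alpha(x_i,y_i,b)\big)\,dx_i\,dy_i\;db,\qquad z_i=(\varphi(x_i),y_i).$$

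Substitute $b\mapsto b+\alpha\Delta_k(z)$. This is a volume-preserving diffeomorphism in all the variables. On a good configuration, the polynomial $\Delta_k(z)$ takes the value $\theta\Gamma^3\varphi(x_i)$ at $y_i$. Since $\chi(y)\varphi(x)=\varphi(x)$ on $\Omega$,
$$H^\alpha\big(x_i,y_i,b+\alpha\Delta_k(z)\big)=H^0(x_i,y_i,b).$$
The sign has disappeared from the expression. Therefore
$$M_k^{+1}=M_k^{-1}\quad\text{on the open set of good configurations}.\tag{13}$$

Finally, reweight the whole prior by a factor proportional to $|\mu|^{n+1}$. Changing one pair $(b_B,p_B)$ changes this weight by a factor of at most $(1+Cr^{d_2})^{n+1}\le C$, by (11) and (12). So the parameters are invalid with probability at most $Ch^{-d_2}e^{-c\Gamma^2}$. This is smaller than every power of $h$. We may clip predictions to $[-1,1]$, so it suffices to bound the Bayes risk under the reweighted prior.

*Step 5: testing one sign.* Count the test input $X_0$ as an additional input. The reweighting cancels the normalization of all $n+1$ inputs. Hence the joint law of the signs and the $n+1$ triples $(B,x,y)$ is proportional to
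$$\prod_BM_{k_B}^{a_{Q(B)}},$$
where $k_B$ is the number of inputs in $B$. The random choices of view-1 cubes do not involve the signs.

Let $Q_0$ be the cube containing $X_0^1$. Let $\mathcal G$ be the event that every $B$ with partner $Q_0$ holds a good configuration. By (13), on $\mathcal G$ the sign $a_{Q_0}$ is uniform given all the inputs and all the other signs.

To bound the probability of $\mathcal G^c$, condition on the parameters and on $X_0$. By (12), the view-2 cube of $X_0$ contains another input with probability at most $Ch^\tau$.

For the other cubes, note that $|y|^{-(d_2-\tau/s)}$ is locally integrable. By Markov's inequality, the bad configurations of $2\le k\le K$ points have volume at most $C\lambda^{d_2-\tau/s}\le C\lambda^{d_2}h^{-\tau}$. By (11), (12) and the choice of $K$,
$$\mathbb P(\mathcal G^c)\le Ch^\tau+Cr^{-d_2}h^{d_1}\Big[(nr^{d_2})^2\lambda^{d_2}h^{-\tau}+(nr^{d_2})^{K+1}\Big]\le Ch^\tau.$$

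Only labels of inputs in the copy of $S$ in $Q_0$ depend on $a_{Q_0}$. Their expected number is at most $Clh^{d_1}\le Ch^{-2s}=o(\varepsilon^{-2})$. Flipping the sign changes their means by $O(\varepsilon)$ within $[-1/2,1/2]$, so each contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence.

Thus, with probability $1-o(1)$ uniformly in the parameters and $X_0$, the inputs leave $a_{Q_0}$ uniform and the labels have divergence at most $C$. For such inputs, Lemma 3 shows that every guess of $a_{Q_0}$ fails with probability at least $c$.

The two possible values of $\eta_1(X_0^1)$ differ by
$$2c_0mr^s\,\big|\cos(2\pi(j+t)/m)\big|\,\sin(2\pi\theta\varphi(x)/m).$$
This is at least $c\varepsilon$ on a set of volume at least $c$. The Bayes squared error is therefore at least $c\varepsilon^2$.

If $s=1$, consider the set where $\varphi=1$ and $|t-1/2|<\theta/2$. It has volume at least $c\theta$. On it, the two values have opposite signs and magnitudes at least $c\varepsilon$. The Bayes excess classification error is therefore at least $c\theta\varepsilon$. ∎

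*Proof of the lower bound in Theorem 1.* First let both views be uniform, sharing their first $d_0$ coordinates $Z$ and otherwise independent. Let $\eta$ be a sum of smooth bumps in $Z$, with independent uniform signs, width $h\asymp l^{-1/(2s+d_0)}$ and height $ch^s$. The inputs are independent of the signs. With probability at least $1/2$, the bump at the test point contains $O(h^{-2s})$ labeled examples. Lemma 3 gives the classical bound
$$R_\rho\ge(R_\rho^{01})^2\ge c\,l^{-2s/(2s+d_0)}.$$
This settles the case $d_1=1$, where $d_0=d_1$.

For $d_1\ge2$, apply Theorem 3 with a small $\tau'$ and
$$h\asymp\min\{l^{-1/(2s+d_1)},\,n^{-1/(d_*-\tau')}\}.$$
If $\tau'$ is small enough in terms of $\tau$, the resulting bound is at least $c\min\{l^{-2s/(2s+d_1)},n^{-2s/d_*}\}^{1+\tau}$. The same holds for $(R^{01}_\rho)^2$ when $s=1$. Taking the larger of the two bounds proves the theorem. ∎

## 4 Comparison with Conditionally Independent Views

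The exponent in Theorem 1 is the same for all $0<\rho<1$. We now show that it can jump at $\rho=0$.

**Theorem 4.** *Let $s\ge2$, $d_0<d_1<d_2$ and $d_2\ge5$. Let $n\asymp l^\gamma$, where $\gamma\ge1$ and $d_*/(2s+d_1)\le\gamma<d_*/(2s+d_0)$. Then there is $c_\gamma>0$ such that*
$$R_0(l,n)=O\big(n^{-2s/d_*-c_\gamma}\big),\qquad\text{while}\qquad R_\rho(l,n)=n^{-2s/d_*+o(1)}\quad\text{for every }0<\rho<1.$$

*Proof.* The second statement follows from Theorem 1. For the first, we use more pairs, average their interpolation errors, and enlarge $W$ to absorb the mean error.

Keep the notation of Section 3.2, but leave $h$ and $\lambda$ free. Assume that $\beta=(h^{-d_1}\log n/w)^{1/2}$ is small. Then (4)–(6), (8) and (9) still apply.

*Step 1: the mean error.* Put $\xi_B=T_B\eta_1=T_B\eta_2$ and $\hat e=w^{-1}\sum_B\xi_B\,T_B\Phi\in V$, with sums over active cubes. By independence, (1) and (6),
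$$\mathbb E\|\hat e-\mathbb E\hat e\|^2\le C\beta^2\lambda^2r^{2s}.\tag{14}$$

Let $y,\tilde y\in[0,1]^{d_2}$ be the rescaled positions of the pair within its subcube $D$. Since $s\ge2$, a Taylor expansion of $R_B$ at the center of $D$ gives
$$\xi_B=\langle g,\,y-\tilde y\rangle+O(\lambda^2r^s),\qquad |g|\le C\lambda r^s.$$
The vector $g$ depends only on $D$ and the anchors. Write $g_D$ for its mean over the anchors, and $\mathbb E_D$ for expectation given $X^2\in D$.

The anchor coefficients in (2) are $O(\lambda)$. So by (5), for $f\in V$,
$$\langle\mathbb E\hat e,f\rangle=2\sum_D\pi_D\big\langle g_D,\ \mathbb E_D[fy]-\mathbb E_Df\,\mathbb E_Dy\big\rangle+O(\lambda^2r^s\|f\|).$$
Define $G(f)=\sum_D\pi_D\big((\mathbb E_Df)^2+|\mathbb E_D[fy]|^2\big)$. By Cauchy–Schwarz,
$$|\langle\mathbb E\hat e,f\rangle|\le C\lambda r^s\big(G(f)^{1/2}+\lambda\|f\|\big).\tag{15}$$

*Step 2: locating the mean error.* By (4), Jensen's inequality and conditional independence,
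$$G(f)\le C\,\mathbb E(\mathbb E[f\mid X^2])^2\le C\,\mathbb E(\mathbb E[f\mid Z])^2.$$
Hence $\operatorname{tr}G\le Ch^{-d_0}$ by (8). This is the only use of $\rho=0$.

An unbiased estimate of $G$, in the spirit of diagonal deletion [16], is
$$\hat G(f)=\frac1w\sum_B\big(1+\langle y,\tilde y\rangle\big)f(X^1)f(\tilde X^1).$$
By (1) and (5), Lemma 1(b) applies with $R,v\le Ch^{-d_1}/w$. So $\|\hat G-G\|\le C\beta$ except with probability $Cn^{-2s}$.

Let $U$ be the span of the top $\min\{N,\lceil h^{-d_0}/\beta\rceil\}$ eigenvectors of $\hat G$. On this event, Weyl's inequality and the trace bound give $G(f)\le C\beta\|f\|^2$ for $f\perp U$. By (15),
$$\operatorname{dist}(\mathbb E\hat e,U)^2\le C(\beta+\lambda^2)\lambda^2r^{2s}.\tag{16}$$

*Step 3: the enlarged space.* Let $\hat L^\dagger$ be the pseudoinverse of $\hat L$ on $W^\perp$, extended by zero on $W$. Put $W'=W+\hat L^\dagger U$. The component of $f^*$ orthogonal to $W$ is, on the event (9),
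$$\hat L^\dagger\hat Lf^*=\hat L^\dagger\hat e+\hat L^\dagger\,\frac1w\sum_BT_B(f^*-\eta_1)\,T_B\Phi.$$
On that event $\|\hat L^\dagger\|\le C$. Since $\hat L=w^{-1}\sum_BT_B\Phi\,(T_B\Phi)^\top$, the last term has squared norm at most $Cw^{-1}\sum_B(T_B(f^*-\eta_1))^2$. This has mean $O(h^{2s})$ by (5).

Combining this with (14), (16) and Lemma 2 for $W'$ gives
$$R_0\le C\Big(h^{2s}+(\beta+\lambda^2)\lambda^2r^{2s}+\frac{h^{-d_0}}{\beta l}\Big).\tag{17}$$

For a small $\tau>0$, choose $h\asymp n^{-1/d_*-\tau^2}$ and $\beta\asymp n^{-\tau}$. This means
$$\lambda^{d_2}\asymp n^{d_1/d_*-1+2\tau+d_1\tau^2}\log n.$$
Since $d_1<d_*$, we have $\lambda^2\le\beta$ for small $\tau$ and large $n$. After division by $n^{-2s/d_*}$, the three terms in (17) are at most constant multiples of
$$n^{-2s\tau^2},\qquad n^{-(1-4/d_2)\tau+2\tau^2}\log n,\qquad n^{(2s+d_0)/d_*-1/\gamma+\tau+d_0\tau^2}.$$
Because $d_2\ge5$ and $\gamma<d_*/(2s+d_0)$, all three exponents are negative for small $\tau$. ∎

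## 5 Conclusion

For smooth, agreeing and weakly dependent views with densities bounded above and below, we have found the minimax exponent of the squared error for all numbers of labeled and unlabeled examples. A higher-order multi-view Laplacian attains it. When $d_0<d_1$, the second view starts to improve the exponent at $n\approx l^{d_*/(2s+d_1)}$, and its benefit is complete at $n\approx l^{d_*/(2s+d_0)}$. Under the conditions of Theorem 4, an analysis that assumes conditional independence is polynomially too optimistic between these two points.

Three directions are not settled here.

- **Classification with higher smoothness.** For $s\ge2$, our upper bound applies to the classification error, but the matching lower bound is for the squared error only. Whether a hinge-loss method can be optimal is also left open.
- **Unknown manifolds and parameters.** We assumed that the views are given in coordinates and that the model parameters are known. It would be useful to learn both from the data.
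- **Subpolynomial factors.** Theorem 1 fixes the exponent, but leaves a subpolynomial gap between the bounds.
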